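\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cS}{\mathcal S}
\newcommand{\cL}{\mathcal L}
\newcommand{\eps}{\varepsilon}
\newcommand{\ph}{\varphi}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\vol}{vol}

\title{Recovering the Efficient Solution Set of Randomly Perturbed\\
Strictly Quasiconvex Multiobjective Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Outcome-space algorithms for strictly quasiconvex multiobjective programming
return weakly $\eps$-efficient solutions. We ask how far these can lie from
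the efficient set in the decision space. We treat $p$ objectives on a compact
convex set whose sublevel sets are given by Lipschitz convex inequalities,
with a negative and Lipschitz derivative in the level. Ratios of a positive
convex and a positive concave Lipschitz function are of this kind. After a
small random affine perturbation (for ratios, of numerators and
denominators), almost surely the efficient set is dense in the weakly
efficient set and the distance is $O(\eps^{1/(p+1)}\log(1/\eps))$. The
exponent is optimal. For fixed $p$ and perturbations of inverse polynomial
size, an expected polynomial number of convex programs recovers the whole
efficient set of the perturbed problem in Hausdorff distance, with high
probability. The Lipschitz condition on the derivative cannot be omitted:
without it, three objectives can require an exponentially small $\eps$.
\end{abstract}

\section{Introduction}

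This paper is concerned with the problem
\begin{equation}
\operatorname{Vmin}\ f(x)=(f_1(x),\dots,f_p(x))\quad\text{s.t.}\quad x\in\cS,
\tag{QVP}
\end{equation}
in which $p\ge2$ and $\cS\subset[-1,1]^n$ is nonempty, compact and convex.
Each $f_i$ is continuous and \emph{strictly quasiconvex}: if
$f_i(x)<f_i(x')$, then $f_i<f_i(x')$ on the open segment from $x$ to $x'$.
A point $x\in\cS$ is \emph{efficient} if no $z\in\cS$ has $f(z)\le f(x)$ and
$f(z)\ne f(x)$. It is \emph{weakly $\eps$-efficient} if
\[
\Gamma(x):=\max_{z\in\cS}\min_i\,\bigl(f_i(x)-f_i(z)\bigr)\le\eps .
\]
These points form sets $\cS_E$ and $\cS_\eps$, and $\cS_{WE}=\cS_0$ is the
weakly efficient set. Thus $\cS_E\subset\cS_{WE}\subset\cS_\eps$.

Motivated mainly by fractional objectives, Thang and Anh \cite{TA} proposed an
outer approximation method whose output is a set $ES$ with
\begin{equation}\label{sandwich}
\cS_{WE}\subset ES\subset\cS_\eps .
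\end{equation}
Two questions remain after \eqref{sandwich}. The tolerance $\eps$ is measured
in objective values, so how close is $ES$ to the solution set? And since the
weakly efficient set is used only because the efficient set may fail to be
closed, what does $ES$ tell us about $\cS_E$? No answer holds for all
instances. If all the $f_i$ equal one very flat convex function, then
$\cS_\eps$ shrinks to $\cS_{WE}$ as slowly as we please. If $f_1$ is
constant, then $\cS_{WE}=\cS$. We therefore ask about typical instances, in
the sense of smoothed analysis \cite{ST}: the data are arbitrary, and are
then slightly perturbed at random.

Error bounds for weakly efficient sets are known for linear programs
\cite{DY}, under strong convexity \cite{TFY}, and under conditions on the
directional derivatives of a merit function \cite{Han}. In sensitivity
analysis a bound from values to decisions is taken as a hypothesis
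\cite{BC}. Generic results include well-posedness in the sense of category
\cite{Rocca}, and the simplicial structure of the efficient set of smooth
strongly convex problems with enough variables \cite{Ham}. The smoothed
number of efficient solutions has been bounded for discrete problems
\cite{MO,BR}. We know of no published rate for nonsmooth quasiconvex or
fractional problems on general convex sets.

The closest earlier work lies in convex geometry. By theorems of Ewald,
Larman and Rogers \cite{ELR} and Zalgaller \cite{Zal}, for almost every
projection of a convex body, each boundary point of the image has a single
preimage. For linear objectives on a convex body, a weakly nondominated
outcome therefore generically determines the decision. This is the natural
route for convex problems, but it is closed for $(QVP)$. For an open set of
linear fractional programs, whole segments share one nondominated outcome,
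and for another open set $\cS_E\neq\cS_{WE}$ (Remark~\ref{stable}).

We show that both questions nevertheless have good answers for
\emph{regular} objectives (Definition~\ref{reg}). This class contains the
usual fractional objectives and requires no differentiability in $x$. Write
$d_H$ for the Hausdorff distance in the maximum norm. If the coefficients of
the perturbation are uniform on a small interval $[-\sigma,\sigma]$, then
\[
\Pr\bigl[d_H(\cS_\eps,\cS_E)>\delta\bigr]\le
(p/\sigma)^{Cp}\,\frac{\eps\,\log^{p-1}(2/\eps)}{\delta^{p+1}}
\qquad(0<\eps,\delta\le1)
\]
with an absolute constant $C$ (Theorem~\ref{main}). Hence every method that
guarantees \eqref{sandwich} for the perturbed problem approximates its
efficient set, with an exponent $1/(p+1)$ that does not depend on $n$. This
exponent is optimal for fractional programs (Theorem~\ref{sharp}). Strict
quasiconvexity and Lipschitz bounds alone do not suffice: for $p=3$ a
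tolerance exponentially small in $n$ can be necessary, even under
perturbations of inverse polynomial size (Theorem~\ref{rough}).

The main idea is to identify the degeneracy that is actually rare. Two
distant solutions may have the same outcome. What they will almost never have
is the same outcome \emph{and} the same trade-off between the objectives. We
show that a failure of the error bound produces approximately such a pair.
The pair is in turn an approximate critical zero of a difference of two value
functions. We estimate its probability by a weighted and localized form of
the cap covering of \cite{ELR}, which was applied to differences of convex
functions in \cite{PZ,FPR}.

Section 2 introduces the model, the degenerate pairs and two covering lemmas.
Section 3 describes an algorithm that returns a finite approximation of
$\cS_E$, and Section 4 proves the convergence theorems. Section 5 contains the
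two lower bounds, and Section 6 concludes.

\section{Theoretical preliminaries}

We write $\|\cdot\|$ for the maximum norm, $|\cdot|$ for the Euclidean norm
and $\one$ for the vector of ones. Distances, balls and Lipschitz constants
refer to $\|\cdot\|$ unless stated otherwise. An \emph{$\eta$-minimizer} is a
point whose value exceeds the minimum by at most $\eta$.

\subsection{Regular objectives and their perturbation}

A quasiconvex function is commonly passed to a convex solver as a family of
convex inequalities, one for each level \cite[\S3.4.5]{BV}.

\begin{definition}\label{reg}
Let $L\ge2$ and $J=[t^-,t^+]\subset[-L,L]$. Functions
$\ph_i:\cS\times J\to\R$, $i=1,\dots,p$, form an \emph{$L$-representation} if
\begin{itemize}
\item[(A1)] $\ph_i(\cdot,t)$ is convex and $L$-Lipschitz;
\item[(A2)] $(t'-t)/L\le\ph_i(x,t)-\ph_i(x,t')\le L(t'-t)$ for $t<t'$, and
$\ph_i(x,t^-)\ge1/L$, $\ph_i(x,t^+)\le-1/L$.
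\end{itemize}
The objective $f_i(x)$ is the unique zero of $\ph_i(x,\cdot)$. The
representation is \emph{regular} if also
\begin{itemize}
\item[(A3)] $b_i=-\partial\ph_i/\partial t$ exists and is $L$-Lipschitz in
$x$ and in $t$.
\end{itemize}
\end{definition}

The numbers $\ph_i(x,t)$ and $f_i(x)-t$ have the same sign, so $f_i$ is
strictly quasiconvex. It is $L^2$-Lipschitz, and its values are at least
$L^{-2}$ away from the ends of $J$. Also $|\ph_i|\le2L^2$, and in the regular
case $1/L\le b_i\le L$.

\begin{remark}
Let $h,g$ be Lipschitz on $\cS$ with $g>0$. Suppose that $h$ is convex and
positive and $g$ is concave, or that $h$ is convex and $g$ is affine. Then
$h-tg$ represents $h/g$ regularly on a suitable $J$, with $b=g$.

More generally, let $f:\cS\to[0,1]$ be any $1$-Lipschitz quasiconvex
function. Let $d(x,s)$ be the distance from $x$ to $\{f\le s\}$, or $2$ if
this set is empty. For small $\rho>0$,
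\[
\ph(x,t)=\int_t^2(s-t)\,d(x,s)\,ds-\rho^3(t+3),\qquad t\in[-2,2],
\]
is regular with $L$ of order $\rho^{-3}$. Since $d(x,s)=0$ for $s\ge f(x)$
and $d(x,s)\ge\min\{f(x)-s,2\}$, its zero lies between $f(x)-4\rho$ and
$f(x)$. So regular objectives are dense, with polynomial constants.
\end{remark}

Let $0<\sigma\le1/(4L^2(n+1))$. The \emph{$\sigma$-perturbation} replaces
$\ph_i(x,t)$ by
\begin{equation}\label{pert}
\ph_i(x,t)+\Bigl(\xi_{i0}+\sum_{j=1}^n\xi_{ij}x_j\Bigr)
-t\Bigl(\zeta_{i0}+\sum_{j=1}^n\zeta_{ij}x_j\Bigr),
\end{equation}
where all $\xi_{ij},\zeta_{ij}$ are independent and uniform on
$[-\sigma,\sigma]$. For a ratio, this adds random affine functions to the
numerator and the denominator. We call $(\xi_{ij},\zeta_{ij})_{i\le p}$
\emph{column $j$}. Every perturbation is a $2L$-representation, regular if
the original one was.

Until the end of Section 4 the representation is regular. The symbols
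$\ph_i,b_i,f_i,\cS_E,\dots$ refer to the perturbed problem, and $L$ denotes
the doubled constant. The constant hidden in $O(\cdot)$ is at most
$(p/\sigma)^C$ with $C$ absolute. In particular $n$, $L$ and $p$ are $O(1)$.

The first lemma does not use (A3).

\begin{lemma}\label{alt}
Let $y\in J^p$.

(i) No $z\in\cS$ has $f(z)<y$ if and only if
$\sum_i\lambda_i\ph_i(\cdot,y_i)\ge0$ on $\cS$ for some nonzero
$\lambda\ge0$.

(ii) Suppose $\lambda\ge0$, $\max_i\lambda_i\ge1$ and
$\sum_i\lambda_i\ph_i(\cdot,y_i)\ge-\eta$ on $\cS$. If
$|\ph_i(x,y_i)|\le\eta$ for all $i$, then $x\in\cS_{2L\eta}$.
\end{lemma}

\begin{proof}
Part (i) is the theorem of the alternative for the convex inequalities
$\ph_i(z,y_i)<0$. In (ii) we have $f(x)\le y+L\eta\one$. If
$f(z)<f(x)-2L\eta\one$, then $\ph_i(z,y_i)<-\eta$ for all $i$, a
contradiction.
\end{proof}

The next lemma says that $b_i$ is nearly affine on any segment on which
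$\ph_i$ is nearly affine.

\begin{lemma}\label{second}
Let $x,x'\in\cS$, $\tau\in[0,1]$ and $x_\tau=(1-\tau)x+\tau x'$. Put
$g(t)=(1-\tau)\ph_i(x,t)+\tau\ph_i(x',t)-\ph_i(x_\tau,t)$. If $t$ is a value
of $f_i$ and $0<s\le L^{-2}$, then
\[
|b_i(x_\tau,t)-(1-\tau)b_i(x,t)-\tau b_i(x',t)|\le g(t)/s+Ls .
\]
\end{lemma}

\begin{proof}
The left side is $|g'(t)|$. Since $g\ge0$ on $J$ and $g'$ is $2L$-Lipschitz,
$0\le g(t\pm s)\le g(t)\pm sg'(t)+Ls^2$.
\end{proof}

\subsection{Tangent pairs}

If $\lambda$ is a multiplier for a weakly efficient $x$ as in
Lemma~\ref{alt}(i), the trade-off between the objectives at $x$ is described
by the vector $(\lambda_ib_i(x,f_i(x)))_i$. This motivates the following
notion.

\begin{definition}
Points $x,x'\in\cS$ with $\|x-x'\|\ge\delta$ form an
\emph{$(\eps,\delta)$-tangent pair} if there are a nonempty
$I\subset\{1,\dots,p\}$ and numbers $\lambda_i,\lambda_i'>0$ $(i\in I)$ with
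$\max_i\lambda'_i=1$ such that, for $y_i=f_i(x')$,
\begin{gather}
|\ph_i(x,y_i)|\le\eps,\qquad
\lambda_ib_i(x,y_i)=\lambda_i'b_i(x',y_i)\qquad(i\in I),\label{T1}\\
\sum_{i\in I}\lambda'_i\ph_i(z,y_i)\ge0,\qquad
\sum_{i\in I}\lambda_i\ph_i(z,y_i)\ge-\eps\Bigl(1+\frac{\|z-x\|}\delta\Bigr)
\qquad(z\in\cS).\label{T2}
\end{gather}
\end{definition}

Tangent pairs are the obstruction in both questions of the introduction. For
the first we use a penalization in the manner of Ekeland \cite{Ek}.

\begin{lemma}\label{ekeland}
Let $\eps,\delta>0$. If some $\bar x\in\cS_\eps$ is at distance at least
$2\delta$ from $\cS_{WE}$, then there is an $(O(\eps),\delta)$-tangent pair.
\end{lemma}

\begin{proof}
Put $\rho=\eps/\delta$ and let $x$ minimize $\Gamma+\rho\|\cdot-\bar x\|$ on
$\cS$. Then $\Gamma(x)\le\eps$ and $\|x-\bar x\|\le\delta$. Let
$y=f(x)-\Gamma(x)\one$. The set $X'=\{z\in\cS:f(z)\le y\}$ is nonempty,
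compact and convex, and no $z$ has $f(z)<y$. Hence $X'\subset\cS_{WE}$, and
$X'$ is at distance at least $\delta$ from $x$.

Take a multiplier $\lambda'$ for $y$ from Lemma~\ref{alt}(i), with largest
entry $1$, and let $I$ be its support. For $i\in I$ we have
$\ph_i(\cdot,y_i)=0$ on $X'$. So $f_i=y_i$ on $X'$, and $b_i(\cdot,y_i)$ is
affine on $X'$ by Lemma~\ref{second}.

Fix $z\in\cS$, let $x_\tau=x+\tau(z-x)$, and put
\[
a_i(z)=\frac{\ph_i(z,f_i(x))}{b_i(x,f_i(x))}+\rho\|z-x\| .
\]
Convexity gives $\ph_i(x_\tau,f_i(x))\le\tau\ph_i(z,f_i(x))$, and the choice
of $x$ gives $\Gamma(x_\tau)\ge\Gamma(x)-\rho\tau\|z-x\|$. If $z_\tau$
attains the maximum in $\Gamma(x_\tau)$, it follows that as
$\tau\downarrow0$,
\[
f_i(z_\tau)\le f_i(x_\tau)-\Gamma(x_\tau)\le y_i+\tau a_i(z)+o(\tau).
\]
Therefore
\[
0\le\sum_{i\in I}\lambda_i'\ph_i(z_\tau,y_i)
\le\tau\sum_{i\in I}\lambda_i'b_i(z_\tau,y_i)a_i(z)+o(\tau).
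\]
A limit point $\hat z$ of $z_\tau$ lies in $X'$ and satisfies
$H(\hat z,z):=\sum_{i\in I}\lambda_i'b_i(\hat z,y_i)a_i(z)\ge0$.

The function $H$ is continuous, affine in $\hat z\in X'$ and convex in
$z\in\cS$. By the minimax theorem, a single $x'\in X'$ satisfies
$H(x',z)\ge0$ for all $z$. Put
$\lambda_i=\lambda_i'b_i(x',y_i)/b_i(x,y_i)$. Replacing $f_i(x)$ by $y_i$ in
$a_i(z)$ changes it by $O(\eps)$, which gives \eqref{T2} with $O(\eps)$ in
place of $\eps$. Finally $|\ph_i(x,y_i)|\le L\eps$.
\end{proof}

For the second question we parametrize $\cS_{WE}$ by the simplex
$\Delta=\{r\in\R^p_+:\sum_ir_i=1\}$. The construction extends the monotone
variational inequality used for linear fractional programs in \cite{YP}. Put
\begin{gather*}
\lambda_i(r,x)=r_i\,e^{3L^2f_i(x)}\,b_i(x,f_i(x)),\\
\chi(r)=\Bigl\{x\in\cS:\ \sum_i\lambda_i(r,x)\ph_i(z,f_i(x))\ge0
\text{ for all }z\in\cS\Bigr\}.
\end{gather*}

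\begin{lemma}\label{param}
The sets $\chi(r)$ are nonempty, $\chi$ has a closed graph,
$\bigcup_r\chi(r)=\cS_{WE}$, and $\chi(r)\subset\cS_E$ when $r>0$. Two
distinct points $x,x'\in\chi(r)$ form a $(0,\|x-x'\|)$-tangent pair.
\end{lemma}

\begin{proof}
The set $\chi(r)$ consists of the fixed points of
$x\mapsto\operatorname{argmin}_z\sum_i\lambda_i(r,x)\ph_i(z,f_i(x))$, so it
is nonempty by Kakutani's theorem. The graph is closed by continuity, and the
union is $\cS_{WE}$ by Lemma~\ref{alt}(i). If $r>0$, a point $z$ dominating
$x$ would make the sum negative.

Let $x,x'\in\chi(r)$, $y=f(x)$, $y'=f(x')$ and $d=y'-y$. Write
$b_i=b_i(x,y_i)$ and $b_i'=b_i(x',y_i')$. By the mean value theorem,
$\ph_i(x',y_i)=B_i'd_i$ and $\ph_i(x,y_i')=-B_id_i$, where
$|\log(B_i/b_i)|$ and $|\log(B_i'/b_i')|$ are at most $L^2|d_i|$. Use the
inequality for $x$ at $z=x'$ and the inequality for $x'$ at $z=x$. Their sum
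is
\[
\sum_ir_ie^{3L^2y_i}\,d_i\bigl(b_iB_i'-e^{3L^2d_i}b_i'B_i\bigr)\ge0 .
\]
Every term with $r_id_i\ne0$ is negative. So $y_i=y_i'$ on the support $I$ of
$r$. Now \eqref{T1} and \eqref{T2} hold with $\eps=0$ for
$\lambda=\lambda(r,x')$ and $\lambda'=\lambda(r,x)$, after a common
rescaling.
\end{proof}

\begin{remark}\label{stable}
Equal outcomes alone are not rare. On $[-1,1]^2$ let $f_1=x_2/(2+x_1)$ and
$f_2=-x_2/(2-x_1)$, and perturb numerators and denominators slightly. The
level lines of $f_1$ pass through one point near $(-2,0)$, and those of $f_2$
through one point near $(2,0)$. Both objectives are constant on the line
joining these points, and they decrease on opposite sides of it. So a whole
segment has a single nondominated outcome. If we add a third linear
fractional objective close to $x_1$, this segment remains weakly efficient,
but at most one of its points is efficient.
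\end{remark}

\subsection{Two covering lemmas}

The first lemma keeps the dependence on $n$ polynomial. Its proof uses
Minty's change of variables \cite{Minty}.

\begin{lemma}\label{pack}
Let $k\le n$, $0<\delta\le1$ and $r=\sigma\delta/(36n^2)$. Let $F$ be convex
and continuous on a compact convex set $X\subset[-1,1]^k$. For $\xi$ uniform
on $[-\sigma,\sigma]^k$ put $F_\xi=F+\langle\xi,\cdot\rangle$ and
\[
N(\xi)=\{x\in X:\ F_\xi(z)\ge F_\xi(x)-r(\delta+\|z-x\|)
\text{ for all }z\in X\}.
\]
Then $N(\xi)$ is covered by at most $M(\xi)$ balls of radius $\delta$, where
$\mathbb EM\le e^2$.
\end{lemma}

\begin{proof}
Put $\tau=\sigma/(3n)$, $R=\delta/2$ and $R'=(1+1/n)R$. Let $Z(v)$ be the
minimizer of $F(z)+\langle v,z\rangle+\tau|z|^2/2$ on $X$. Take
$x\in N(\xi)$ and $w$ with $|w-x|\le R$. The point $z=Z(\xi-\tau w)$
minimizes $F_\xi+\tau|\cdot-w|^2/2$. So $D=|z-w|$ satisfies
\[
\tfrac\tau2(D^2-R^2)\le F_\xi(x)-F_\xi(z)\le r(3R+D)\le3r(R+D),
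\]
and hence $D\le R+6r/\tau=R'$.

Let $V_R$ be the volume of a Euclidean ball of radius $R$. A subset of
$N(\xi)$ with pairwise distances greater than $\delta$ therefore has at most
\[
M(\xi):=\vol\{w:|Z(\xi-\tau w)-w|\le R'\}/V_R
\]
points, and a maximal such subset gives the covering. To integrate over
$(\xi,w)$, substitute $v=\xi-\tau w$. For each $v$, the variable $w$ lies in
a Euclidean ball of radius $R'$. Moreover $\|w\|\le3$, so
$\|v\|\le\sigma+3\tau$. Thus
$\mathbb EM\le(1+3\tau/\sigma)^k(R'/R)^k\le e^2$.
\end{proof}

The second lemma is a version of the cap covering of \cite{ELR}. Give $\R^d$
an inner product $\langle\cdot,\cdot\rangle_\kappa$ with norm
$|\cdot|_\kappa$, and let $\nabla$ be the gradient in $\theta$ with respect
to it. Volume remains Lebesgue measure.

\begin{lemma}\label{caps}
Let $A\ge1$, $\eta,\delta>0$, $c_d=4d+7$ and
$W=\{v\in\R^d:|v|_\kappa^2\le\eta,\ \|v\|\le\delta\}$. Let $B\subset\R^d$ be a
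box, $X$ a compact set, and $\ell:B\times X\to\R$ continuous. Suppose that
each $\nabla\ell(\cdot,z)$ exists and is $A$-Lipschitz for $|\cdot|_\kappa$,
and that $B$ and $\nabla\ell(B\times X)$ have $\|\cdot\|$-diameter at most
$A\delta$. Then there are finitely many $\theta_k\in B$ and symmetric convex
sets $E_k\supset W$ with the following properties.

(i) If $z$ is an $\eta$-minimizer of $\ell(\theta,\cdot)$, then for some $k$
we have $|\theta-\theta_k|^2_\kappa\le c_d\eta$, and $z$ is a
$c_d\eta$-minimizer of $\ell(\theta_k,\cdot)$.

(ii) If $z,\tilde z$ are $c_d\eta$-minimizers of $\ell(\theta_k,\cdot)$, then
$\nabla\ell(\theta_k,z)-\nabla\ell(\theta_k,\tilde z)\in E_k$.

(iii) $\sum_k\vol E_k\le(7c_d^2A^2\delta)^d$.
\end{lemma}

\begin{proof}
We omit the subscript $\kappa$. The functions
$g_z(\theta)=2A|\theta|^2-\ell(\theta,z)$ satisfy
\begin{equation}\label{strong}
g_z(\theta')\ge g_z(\theta)+\langle\nabla g_z(\theta),\theta'-\theta\rangle
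+|\theta'-\theta|^2 .
\end{equation}
Some cube $\Sigma$ of side $7A^2\delta$ contains the $\delta$-neighbourhood
of all their gradients. Let $U=\max_zg_z$ and
$U^*(w)=\max_{\theta\in B}(\langle w,\theta\rangle-U(\theta))$, and put
\[
G_\theta(w)=U^*(w)+U(\theta)-\langle w,\theta\rangle\ge0,\qquad
T_\theta=\{w\in\Sigma:G_\theta(w)\le\eta\}.
\]
If $z$ is an $\eta'$-minimizer of $\ell(\theta,\cdot)$, then \eqref{strong}
gives
\begin{equation}\label{gap}
G_\theta(\nabla g_z(\theta)+v)\le\eta'+|v|^2/4 .
\end{equation}
In particular, the convex set $T_\theta$ contains $w_\theta+W$ for some
$w_\theta$ with $G_\theta(w_\theta)=0$.

Let $o_\theta$ be the centroid of $T_\theta$. Minkowski's inclusion
$-(T_\theta-o_\theta)\subset d(T_\theta-o_\theta)$ shows that
$o_\theta+(T_\theta-T_\theta)/(d+1)\subset T_\theta$. Put
$T^\circ_\theta=o_\theta+(T_\theta-T_\theta)/(2d+2)$, and choose a maximal
family of $\theta_k$ for which these sets are disjoint. The family is finite,
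since the sets lie in $\Sigma$ and their volumes are bounded below. Set
$E_k=c_d(T_{\theta_k}-T_{\theta_k})$. Disjointness gives (iii). If $z$ is as
in (ii), then \eqref{gap} and convexity show that
$w_{\theta_k}+(\nabla g_z(\theta_k)-w_{\theta_k})/c_d\in T_{\theta_k}$. This
gives (ii).

For (i), choose $k$ and $a\in T^\circ_\theta\cap T^\circ_{\theta_k}$. The
point $w=\nabla g_z(\theta)$ lies in $T_\theta$, and hence so does
$a'=a+(a-w)/(2d+2)$. The function $H=G_{\theta_k}-G_\theta$ is affine, with
$H(a)\le\eta$ and $H(a')\ge-\eta$. So $H(w)\le(4d+5)\eta$ and
$G_{\theta_k}(w)\le(4d+6)\eta$. Together with \eqref{strong}, this yields
\[
g_z(\theta_k)\ge U(\theta)-\eta+\langle w,\theta_k-\theta\rangle
+|\theta_k-\theta|^2
\ge U(\theta_k)-c_d\eta+|\theta_k-\theta|^2 .
\]
Since $g_z\le U$, both assertions of (i) follow.
\end{proof}

\section{The algorithm for recovering the efficient set}

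The error bound of Section 4 applies to any set satisfying \eqref{sandwich}.
Here we describe a plain method that builds such a set and converts it into a
finite list of points. It assumes that convex programs are solved exactly.
For $y\in J^p$ let
\[
X(y)=\{x\in\cS:\ph_i(x,y_i)\le0\text{ for all }i\}=\{x\in\cS:f(x)\le y\}.
\]

\medskip
\noindent\textbf{Algorithm \emph{Recover}$(\eps,\delta)$.}
\begin{enumerate}
\item Go through all $y\in\eps\Z^p$ with $y,\,y-2\eps\one\in J^p$. Keep $y$
if $X(y)\neq\emptyset$ and $X(y-2\eps\one)=\emptyset$.
\item Tile $\R^n$ by a grid of closed cubes of side $\delta$, with a uniformly
random shift.
\item For each kept $y$, list the cubes that meet $X(y)$, one coordinate at a
time. Once grid intervals for $x_1,\dots,x_{j-1}$ are chosen, minimize and
maximize $x_j$ over the corresponding part of $X(y)$, and branch on the grid
intervals that meet the resulting range.
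\item For each kept $y$ and each of its cubes, find one point of $X(y)$ in the
cube. Return the set $P$ of these points.
\end{enumerate}

Suppose $2\eps\le L^{-2}$, and let $ES$ be the union of the kept sets $X(y)$.
If $x\in\cS_{WE}$, rounding $f(x)$ up to the grid gives a kept $y$. If
$x\in X(y)$ and $\Gamma(x)\ge2\eps$, then $X(y-2\eps\one)\ne\emptyset$. Hence
\begin{equation}\label{out}
\cS_{WE}\subset ES\subset\cS_{2\eps},\qquad P\subset ES,\qquad
d_H(P,ES)\le\delta .
\end{equation}
Every branch in Step 3 ends in a cube that meets $X(y)$. So Steps 3 and 4
solve at most $2n+1$ convex programs for each listed cube.

\section{The convergence in the decision space}

The events below are projections of Borel sets, and hence Lebesgue
measurable.

\begin{proposition}\label{rare}
For $0<\eps,\delta\le1$, the probability that an $(\eps,\delta)$-tangent pair
exists is at most $O(1)^p\,\eps\,\delta^{-p-1}\log^{p-1}(2/\eps)$.
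\end{proposition}

\begin{proof}
A large constant $K=O(1)$ will be fixed in Step 2. We may assume
$\eps\le\delta^2/K$, since otherwise the bound is trivial. Suppose that a
tangent pair is given.

\smallskip
\emph{Step 1. Moving the pair onto two grid hyperplanes.}
Choose $j$ with $|x_j-x'_j|=\|x-x'\|$. There are points
$x^a=(1-\tau_a)x+\tau_ax'$, $a=0,1$, on the segment and within $\delta$ of
$x$, whose $j$th coordinates $s^0,s^1$ are consecutive multiples of
$\delta/2$. Note that $\|x^0-x^1\|=\delta/2$. For $i\in I$ put
\[
\bar b^a_i=(1-\tau_a)b_i(x,y_i)+\tau_ab_i(x',y_i),\qquad
\mu^a_i=\frac{\lambda'_i}{b_i(x,y_i)}\,\bar b_i^{1-a}.
\]
Then $\mu_i^0\bar b^0_i=\mu_i^1\bar b_i^1$ and
$|\bar b^0_i-\bar b^1_i|\le L\delta$. By \eqref{T1},
$\mu^a=(1-\tau_{1-a})\lambda'+\tau_{1-a}\lambda$. Convexity gives
$\ph_i(x^a,y_i)\le\eps$. With \eqref{T2} we obtain
$|\ph_i(x^a,y_i)|\le p\eps/\lambda_i'$ and
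\begin{equation}\label{nearmin}
\sum_{i\in I}\mu_i^a\bigl(\ph_i(z,y_i)-\ph_i(x^a,y_i)\bigr)
\ge-O(\eps)\bigl(1+\|z-x^a\|/\delta\bigr)\qquad(z\in\cS).
\end{equation}
Delete from $I$ all $i$ with $\lambda_i'<\eps/\delta$. Since the $\ph_i$ are
Lipschitz, \eqref{nearmin} remains true. For the remaining $i$,
Lemma~\ref{second} with $s=L^{-2}\sqrt{\eps/\lambda_i'}$ gives
$b_i(x^a,y_i)=\bar b_i^a+O(\sqrt{\eps/\lambda_i'})$.

Round each $\lambda_i'$ down to a power of two $\kappa_i$, so that
$\eps/(2\delta)\le\kappa_i\le1$. Since some $\kappa_i$ equals $1$, there are
at most $p(3+\log_2(1/\eps))^{p-1}$ possibilities for $(I,\kappa)$. Relabel so
that $I=\{1,\dots,q\}$ and $\kappa_1=1$, and write $\mu_i^a=\kappa_iu_i^a$.
Rescale $\mu^0$ and $\mu^1$ by a common factor to make $u^0_1=1$. Then
multiply $\mu^1$ by a factor between $1$ and $1+O(\sqrt\eps)$ to make
$u_1^1\in\sqrt\eps\,\Z$. Now $u_i^a$ and $1/u_i^a$ are $O(1)$,
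\eqref{nearmin} still holds, and
\begin{equation}\label{rel}
\begin{gathered}
u^0_i-u^1_i=O(\delta),\qquad \ph_i(x^a,y_i)=O(\eps/\kappa_i),\\
u_i^0b_i(x^0,y_i)-u_i^1b_i(x^1,y_i)
=O\bigl(\min\{\delta,\sqrt{\eps/\kappa_i}\}\bigr).
\end{gathered}
\end{equation}
There are $O(1/\delta)$ possibilities for $(j,s^0,s^1)$ and
$O(\delta/\sqrt\eps)$ for $u_1^1$. Fix these data and $(I,\kappa)$.

\smallskip
\emph{Step 2. Localization.}
Cut the range of $(u^0_2,\dots,u^0_q,y_1,\dots,y_q)$ into
$O(1/\delta)^{2q-1}$ cells of side at most $\delta/K$. Fix a cell and a point
$(\bar u,\bar y)$ in it, and put $\bar u_1=1$. Consider
$F=\sum_i\kappa_i\bar u_i\ph_i(\cdot,\bar y_i)$ on the slice
$\cS\cap\{z_j=s^0\}$. If $(u^0,y)$ is in the cell, then by (A1) and (A3) the
difference $F-\sum_i\mu_i^0\ph_i(\cdot,y_i)$ is $O(\delta/K)$-Lipschitz. So
\eqref{nearmin} gives
\[
F(z)\ge F(x^0)-O(\delta/K)\,(\delta+\|z-x^0\|),
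\]
with a constant independent of $K$. We fix $K$ so large that $x^0$ belongs to
the set $N$ of Lemma~\ref{pack}, applied on the slice with the random vector
$(\xi_{1l})_{l\ne0,j}$.

On the slice, columns $0$ and $j$ only add a constant to $F$. Thus $N$ is
determined by the other columns. Condition on those columns, cover $N$ by at
most $M$ balls of radius $\delta$, where $\mathbb EM\le e^2$, and fix one
ball, with centre $\bar z$. If it contains $x^0$, then
\[
x^a\in X^a:=\{z\in\cS:z_j=s^a,\ \|z-\bar z\|\le2\delta\},\qquad a=0,1.
\]
We shall show that, over columns $0$ and $j$, a configuration with all these
fixed data exists with probability at most
\begin{equation}\label{local}
O(1)^q\,\eps^{3/2}\delta^{q-2}.
\end{equation}
Multiplying by $e^2$ and by the numbers of choices of $u_1^1$, the cell and
$(j,s^0,s^1)$ gives $O(1)^q\eps\delta^{-q-1}$. Summing over $(I,\kappa)$ then
proves the proposition.

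\smallskip
\emph{Step 3. Reduction to finitely many parameters.}
Let
\[
\theta=(u^0_2,\dots,u^0_q,u^1_2,\dots,u^1_q,y_1,\dots,y_q)\in\R^d,\qquad
d=3q-2.
\]
It lies in a fixed box $B$ of diameter $O(\delta)$, on which $u_i^a$ and
$1/u_i^a$ are $O(1)$ and $y\in J^q$. Define
$\langle\cdot,\cdot\rangle_\kappa$ by giving weight $\kappa_i$ to the
coordinates with index $i$. Let $\psi_i$ be $\ph_i$ with columns $0$ and $j$
set to zero. On $X^a$ we have $\ph_i=\psi_i+\alpha_i^a-t\beta_i^a$, where
$\alpha_i^a=\xi_{i0}+s^a\xi_{ij}$ and $\beta_i^a=\zeta_{i0}+s^a\zeta_{ij}$.
Put
\[
\ell^a(\theta,z)=\sum_i\kappa_iu_i^a\psi_i(z,y_i),\qquad
P^a(\theta)=\sum_i\kappa_iu_i^a(\alpha_i^a-y_i\beta_i^a).
\]
The remaining randomness is in $P^0$ and $P^1$ only.

The weights cancel in the gradient $\nabla$. Its components with index $i$
are $O(1)$-Lipschitz functions of $z$ and of the coordinates of $\theta$ with
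index $i$. Hence the gradients are $O(1)$-Lipschitz in $\theta$ for both
norms. Lemma~\ref{caps} therefore applies to
$\ell=\ell^0(\theta,z^0)+\ell^1(\theta,z^1)$ on $X=X^0\times X^1$, with
$A=O(1)$. By \eqref{nearmin}, $(x^0,x^1)$ is an $\eta$-minimizer of
$\ell(\theta,\cdot)$ for a fixed $\eta$ with $\eps\le\eta=O(\eps)$. The
resulting $\theta_k$ and $E_k$ do not depend on columns $0$ and $j$, and
$\sum_k\vol E_k\le O(\delta)^{3q-2}$.

Take $k$ as in Lemma~\ref{caps}(i), and consider the difference
\[
D=\ell^0(\cdot,x^0)+P^0-\ell^1(\cdot,x^1)-P^1 .
\]
The components of $\nabla D(\theta)$ are $\ph_i(x^0,y_i)$,
$-\ph_i(x^1,y_i)$ and $u_i^1b_i(x^1,y_i)-u_i^0b_i(x^0,y_i)$. By \eqref{rel}
and $\eps/\kappa_i\le2\delta$, each is
$O(\min\{\delta,\sqrt{\eps/\kappa_i}\})$. Thus $\nabla D(\theta)\in O(1)W$.
Also $\ell^a(\theta,x^a)+P^a(\theta)=O(\eps)$ and
$\theta-\theta_k\in O(1)W$. Taylor's formula gives
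\[
\nabla D(\theta_k)\in O(1)W,\qquad D(\theta_k)=O(\eps),\qquad
\ell^0(\theta_k,x^0)+P^0(\theta_k)=O(\sqrt\eps).
\]

Fix a minimizer $z_k^a$ of $\ell^a(\theta_k,\cdot)$ on $X^a$. Since $X$ is a
product, both $(x^0,z^1_k)$ and $(z^0_k,x^1)$ are $c_d\eta$-minimizers of
$\ell(\theta_k,\cdot)$. So replacing $x^a$ by $z_k^a$ changes
$\ell^a(\theta_k,\cdot)$ by $O(\eps)$ and, by Lemma~\ref{caps}(ii), changes
its gradient by an element of $E_k$. Since $W\subset E_k$, the random vector
\[
Y_k=\bigl(\nabla(P^0-P^1)(\theta_k),\ (P^0-P^1)(\theta_k),\
P^0(\theta_k)\bigr)\in\R^{3q}
\]
must lie in a fixed translate of
$O(1)\cdot(E_k\times[-\eps,\eps]\times[-\sqrt\eps,\sqrt\eps])$.

\smallskip
\emph{Step 4. The density of $Y_k$.}
Now let $u^a_i,y_i$ denote the coordinates of $\theta_k$. Put
$A_i^a=\alpha_i^a-y_i\beta_i^a$ and $C_i=u_i^1\beta_i^1-u_i^0\beta_i^0$. Then
\[
\nabla(P^0-P^1)(\theta_k)
=\bigl((A_i^0)_{i\ge2},(-A^1_i)_{i\ge2},(C_i)_{i\ge1}\bigr),\qquad
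P^a(\theta_k)=\sum_i\kappa_iu_i^aA_i^a .
\]
So $Y_k$ is the image of $(A_i^0,A_i^1,C_i)_{i\le q}$ under a linear map of
determinant $\pm u_1^1$. These $q$ triples are independent. The vector
$(\alpha_i^0,\alpha_i^1,\beta_i^0,\beta_i^1)$ has density at most
$(2\sigma)^{-4}(\delta/2)^{-2}$. Pass to the variables
$(A_i^0,A_i^1,C_i,\beta_i^0)$, with Jacobian $\pm u_i^1$, and integrate out
$\beta_i^0\in[-2\sigma,2\sigma]$. Each triple is seen to have density
$O(\delta^{-2})$. A union bound over $k$ gives the probability
\[
O(1)^q\,\delta^{-2q}\,\eps^{3/2}\sum_k\vol E_k
\le O(1)^q\,\eps^{3/2}\delta^{q-2},
\]
which is \eqref{local}.
\end{proof}

\begin{theorem}\label{main}
Consider the $\sigma$-perturbation \eqref{pert} of any regular representation
with $p\ge2$ objectives.

(i) Almost surely there is a continuous map from $\Delta$ onto $\cS_{WE}$
that sends the relative interior of $\Delta$ into $\cS_E$. In particular,
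$\cS_E$ is path connected and its closure is $\cS_{WE}$.

(ii) For an absolute constant $C$ and all $0<\eps,\delta\le1$,
\[
\Pr\bigl[d_H(\cS_\eps,\cS_E)>\delta\bigr]\le
(p/\sigma)^{Cp}\,\eps\,\delta^{-p-1}\log^{p-1}(2/\eps).
\]

(iii) Almost surely,
$d_H(\cS_\eps,\cS_E)\le\eps^{1/(p+1)}\log_2(1/\eps)$ for all sufficiently
small $\eps>0$.

The bounds in (ii) and (iii) also hold for every set $ES$ satisfying
\eqref{sandwich}.
\end{theorem}

\begin{proof}
Let $\eps\to0$ in Proposition~\ref{rare}, for $\delta=1,\frac12,\frac13,\dots$.
Almost surely there is no $(0,\delta)$-tangent pair for any $\delta>0$. By
Lemma~\ref{param}, $\chi$ is then single-valued. Its graph is compact, so it
is continuous. The image of the segment from any $r\in\Delta$ to the
barycentre lies in $\cS_E$, except possibly for $\chi(r)$. This proves (i).

By (i), $d_H(\cS_\eps,\cS_E)=d_H(\cS_\eps,\cS_{WE})$ almost surely. So (ii)
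follows from Lemma~\ref{ekeland}, used with $\delta/2$, and
Proposition~\ref{rare}.

For (iii), take $\delta_l=2^{-l}$ and $\eps_l=(\delta_l/l)^{p+1}$. The
probabilities in (ii) are at most a constant times $l^{-2}$. By the
Borel--Cantelli lemma, almost surely for all large $l$ and
$\eps_{l+1}<\eps\le\eps_l$,
\[
d_H(\cS_\eps,\cS_E)\le\delta_l=2(l+1)\eps_{l+1}^{1/(p+1)}
\le\eps^{1/(p+1)}\log_2(1/\eps).
\]
The last assertion holds because $\cS_E\subset ES\subset\cS_\eps$.
\end{proof}

\begin{theorem}\label{algo}
Fix $p$, and consider the $\sigma$-perturbation of a regular representation.
For $0<\delta,\gamma\le1$ one can choose $\eps$ so that
\emph{Recover}$(\eps,\delta)$ returns a finite set $P$ with
$d_H(P,\cS_E)\le\delta$ with probability at least $1-\gamma$. The expected
number of convex programs that it solves is polynomial in $1/\sigma$,
$1/\delta$ and $1/\gamma$.
\end{theorem}

\begin{proof}
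Take $\eps=(\sigma\delta\gamma/p)^{C'p}$ with $C'$ a large absolute constant.
Correctness follows from \eqref{out} and Theorem~\ref{main}(ii).

There are $O(1/\eps)^p$ vectors $y$, so it remains to count the cubes that
meet $\cS_{2\eps}$. Let $x\in\cS_{2\eps}$. Lemma~\ref{alt}(i), applied to
$y=f(x)-2\eps\one$, shows that $x$ is an $O(\eps)$-minimizer of some
$\sum_i\lambda_i\ph_i(\cdot,y_i)$ with $\max_i\lambda_i=1$. This remains true
when $y$ and the other entries of $\lambda$ are rounded to grids of mesh
$\eps$, leaving $O(1/\eps)^{2p-1}$ functions. By Lemma~\ref{pack} and the
choice of $\eps$, the $O(\eps)$-minimizers of each function are covered by at
most $e^2$ balls of radius $\delta/n$ in expectation. Each ball meets
$(1+2/n)^n\le e^2$ of the randomly shifted cubes in expectation. So the
expected number of cubes is $O(1/\eps)^{2p-1}$.
\end{proof}

For the largest admissible $\sigma$, the bound is polynomial in $n$, $L$,
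$1/\delta$ and $1/\gamma$. When the algorithm succeeds, the infimum over
$\cS_E$ of any $1$-Lipschitz function, convex or not, differs from its minimum
over $P$ by at most $\delta$.

\section{Examples showing the limits of the theorems}

In this section the constants in $O(\cdot)$, and the positive constants $c$
and $c_0$, depend only on $p$.

\subsection{The exponent is optimal}

\begin{theorem}\label{sharp}
For every $p\ge2$ there is a problem in $n=2p-1$ variables, whose objectives
are ratios of a Lipschitz convex function and a positive affine function,
with the following property. For almost every sufficiently small perturbation
\eqref{pert} and all sufficiently small $\eps>0$,
\[
d_H(\cS_\eps,\cS_{WE})\ge c\,\eps^{1/(p+1)}/\log(1/\eps).
\]
\end{theorem}

\begin{proof}
Write $x=(w,v)\in\cS=[-\frac12,\frac12]^{p-1}\times[-\frac12,\frac12]^p$.
Given countably many disjoint Euclidean balls $B(o,r)\subset\cS$, put
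\[
G(x)=|x|^2+\sum_{B(o,r)}\max\{0,r^2-|x-o|^2\}.
\]
This is the supremum of $|x|^2$ and the affine functions
$2\langle o,x\rangle-|o|^2+r^2$. So $G$ is convex, Lipschitz, and affine on
each ball. We take the regular representation
\[
\ph_i=w_i-t(1+v_i)\quad(i<p),\qquad
\ph_p=G(x)-\sum_{i<p}w_i-t(1+v_p).
\]

On each ball the perturbed numerators and denominators are $2p$ affine
functions of $2p-1$ variables. For almost every perturbation they are linearly
independent, on every ball. Then \emph{no interior point of a ball is weakly
efficient}. Indeed, the nonnegative combination in Lemma~\ref{alt}(i) would be
affine on the ball and zero at that point, and so zero on the whole ball.

Next we find balls that contain nearly efficient points. Fix a perturbation.
For $\theta=(\lambda_1,\dots,\lambda_{p-1},y)\in\R^n$ and $\lambda_p=1$,
completing the square gives
\[
\cL_\theta(z):=\sum_i\lambda_i\ph_i(z,y_i)
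=G(z)-|z|^2+|z-o(\theta)|^2+V(\theta),
\]
where $o(\theta)$ and $V(\theta)$ are polynomial and do not depend on the
balls. Without perturbation,
$o(\theta)=\frac12\bigl((1-\lambda_i)_{i<p},(\lambda_iy_i)_{i\le p}\bigr)$ and
$V=-\sum_i\lambda_iy_i-|o(\theta)|^2$. So near $\theta=(\one,0)$ we may regard
$\theta$ as a function of $o=(w,v)$, and define
\[
\Phi(o)=\bigl(w,\ (\ph_i(o,y_i))_{i<p},\ V(\theta)\bigr).
\]
Without perturbation, $\Phi(0)=0$ and the derivative at $0$ is
$(w,v)\mapsto(w,(w_i-2v_i)_{i<p},-2\sum_iv_i)$, which is invertible. Hence
there is $\rho>0$ such that, for all small perturbations, $\Phi^{-1}$ is
defined and uniformly bi-Lipschitz on $[-\rho,\rho]^n$. We may assume that its
values lie in $[-\frac14,\frac14]^n$, and that there $\lambda>0$ and
$y\in J^p$.

Suppose that one of the balls $B(o,r)$, with $r$ small, satisfies
\begin{equation}\label{good}
o=\Phi^{-1}(w,a,V),\qquad\|a\|\le c_0r,\qquad|V+r^2|\le\eta\le c_0r .
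\end{equation}
Let $\theta$ correspond to $o^*=\Phi^{-1}(w,a,-r^2)$, so that
$|o^*-o|=O(\eta)$. On the ball,
$\cL_\theta(z)=|z-o^*|^2-|z-o|^2=O(\eta r)$. Off the ball,
$\cL_\theta(z)\ge|z-o^*|^2-r^2\ge-O(\eta r)$. The affine functions
$\ph_i(\cdot,y_i)$, $i<p$, take the values $a_i$ at $o^*$, and their
derivative in $w$ is close to the identity. If $c_0$ is small, they therefore
have a common zero $x\in B(o,r/2)$. There
$\ph_p(x,y_p)=\cL_\theta(x)=O(\eta r)$. By Lemma~\ref{alt}(ii),
$x\in\cS_{O(\eta r)}$.

Finally we choose the balls at random. For each large $l$, let $r=2^{-l}$ and
take a Poisson process of intensity $r^{-n}$ in $\R^n$. Use the ball $B(o,r)$
for each point $o\in[-\frac14,\frac14]^n$ of the process that has no other
point of it within Euclidean distance $2r$, provided the ball lies in the slab
$1/(l+1)<w_1<1/l$. All these balls are disjoint.

Fix a small perturbation and put $\eta=l^3r^p$. Choose at least
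$c\,l^{-2}r^{1-p}$ points $w^k\in[-\rho/2,\rho/2]^{p-1}$, pairwise $10r$
apart, with first coordinates in the middle third of the slab. Let $A_k$ be
the set of $o$ that satisfy \eqref{good} and $\|w-w^k\|\le c_0r$. It has
diameter at most $r$ and volume at least $c\,r^{n-1}\eta$. The
$2r$-neighbourhoods of the $A_k$ are disjoint. Independently for each $k$,
with probability at least $c\eta/r$, the neighbourhood contains exactly one
point of the process and that point is in $A_k$. So a ball satisfying
\eqref{good} exists with probability at least $1-e^{-cl}$.

By the Borel--Cantelli lemma and Fubini's theorem, one choice of balls works
for almost every small perturbation and all large $l$. Then
$d_H(\cS_\eps,\cS_{WE})\ge2^{-l}/(2\sqrt n)$ for some
$\eps=O(l^32^{-l(p+1)})$. The theorem follows by monotonicity in $\eps$,
since $3\le p+1$.
\end{proof}

\subsection{Regularity cannot be omitted}

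\begin{theorem}\label{rough}
Let $N$ be large, $n=16N+44$ and $0<\sigma\le n^{-6}$. There is an
$O(n^2)$-representation with $p=3$, satisfying (A1) and (A2), whose
$\sigma$-perturbation has
\[
\Pr\bigl[d_H(\cS_\eps,\cS_{WE})\ge\tfrac12\bigr]\ge\tfrac12
\qquad\text{for }\eps=2^{-n/20}.
\]
\end{theorem}

Taking $\sigma=n^{-6}$, we see that without (A3) no bound of the form
$(\sigma\delta)^{-C}\eps^c$ can hold. The proof builds a problem in which a
large flat piece contains weakly efficient points only if a certain Lipschitz
map of the outcomes attains a given value. The image of this map has small
area but comes exponentially close to most values.

\begin{proof}
\emph{Step 1. A map onto a tree.}
We use a finite version of Kaufman's construction \cite{Kau}. Start from
$Q_0=[0,1]^2$. For $N$ generations, cut each square into quarters and shrink
each quarter $Q^+$ about its centre by the factor $1-1/(100N)$, obtaining a
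child $Q$. The squares of the last generation, called leaves, have total area
at least $0.98$. Let $o_Q$ be the centre of $Q$ and $Q^-$ its parent. Let
$h_Q$ equal $1$ on $Q$ and $0$ outside $Q^+$, and be affine in the distance to
$Q$ in between. Put
\[
T=o_{Q_0}+\sum_{Q\ne Q_0}h_Q\cdot(o_Q-o_{Q^-}).
\]
The frames $Q^+\setminus Q$ have disjoint interiors, so $T$ is
$\Lambda$-Lipschitz with $\Lambda=O(N)$. It maps each frame into the segment
$[o_{Q^-},o_Q]$, each leaf to its centre, and the exterior of $Q_0$ to a
point.

\smallskip
\emph{Step 2. A convex encoding.}
We lift the line to a helix with one circle for each scale, as in the
embedding method of Assouad \cite{As}. Let $r$ run over the powers of two
from $4^{-N}$ to $16$, and put
\[
\gamma(t)=\tfrac1{32}\bigl(r\cos(t/r),\,r\sin(t/r)\bigr)_r\in\R^{4N+10},
\qquad D(s)=\sum_rr\bigl(1-\cos(s/r)\bigr).
\]
Using the term with $|s|\le r<2|s|$, we get $D(s)\ge(|s|-4^{-N})/10$ for
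$|s|\le10$. For $y\in\Omega=[-5,5]^2$ and $a=1,2$, define
\[
\hat T_a(y)=\max_{s\in\Omega}
\bigl[T_a(s)-10\Lambda\bigl(D(y_1-s_1)+D(y_2-s_2)\bigr)\bigr].
\]
Then $\|\hat T-T\|\le2\Lambda4^{-N}$ on $\Omega$. The bracket is affine in
$(\gamma(y_1),\gamma(y_2))$. Let $\nu\in[-0.1,1.1]^2$ be an offset, to be
chosen later. Homogenizing the bracket gives sublinear, $O(N^2)$-Lipschitz
functions $F_a$ with
\[
F_a\bigl(z,z\gamma(y_1),z\gamma(y_2)\bigr)=z\bigl(\hat T_a(y)-\nu_a\bigr)
\qquad(z\ge0).
\]

The decision $x$ consists of $u\in[-1,1]^2$, $z\in[0,1]^2$ and
$X_{ai}\in[-1,1]^{4N+10}$ for $a,i\in\{1,2\}$. Put $u_3=-u_1-u_2$,
$F(x)=\sum_aF_a(z_a,X_{a1},X_{a2})$, $J=[-11,11]$, and
\[
\ph_i(x,t)=F(x)+K\sum_a\|X_{ai}-z_a\gamma(t)\|+K'(4u_i-t),
\]
where the middle term is omitted for $i=3$. Here $K/N^2$ and $K'/K$ are large
absolute constants. This is an $O(n^2)$-representation. Also
$|f_i-4u_i|\le1$ for every perturbation, so $(f_1,f_2)$ takes values in
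$\Omega$.

\smallskip
\emph{Step 3. The solutions.}
Fix a perturbation and $y\in\Omega\times J$. A combination
$\sum_i\lambda_i\ph_i(\cdot,y_i)$ is the sum of a linear function of $u$ and a
function of $(z,X)$. The linear function vanishes for exactly one line of
vectors $\lambda$. Let $\lambda(y)$ be the point of this line with
$\lambda_3=1$. Then $\lambda(y)-\one$ has size and Lipschitz constant
$O(\sigma)$.

Let $\cL_y$ be the combination with weights $\lambda(y)$. Since $K$ is large,
for each $z$ its unique minimizer in $X$ is $X_{ai}=z_a\gamma(y_i)$. The value
there is
\begin{equation}\label{pinned}
m(y)+\Bigl(\sum_i\lambda_i(y)\Bigr)
\bigl\langle\hat T(y_1,y_2)+E(y)-\nu,\ z\bigr\rangle .
\end{equation}
Here $m(y)=\sum_i\lambda_i(y)(\xi_{i0}-y_i\zeta_{i0}-K'y_i)$, and $E$ has size
and Lipschitz constant $O(n\sigma)$. Neither depends on $\nu$. The equation
$m(y)=0$ defines $y_3$ as an $O(1)$-Lipschitz function of $(y_1,y_2)$. From
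now on we impose this equation, and so regard $E$ as a map on $\Omega$ with
size and Lipschitz constant at most $\eta=O(n\sigma)$.

Suppose that $x$ is weakly efficient, with $u$ and $z$ interior to their
ranges. Apply Lemma~\ref{alt}(i) with $y=f(x)$. The resulting combination
attains its minimum $0$ at $x$, so it is a multiple of $\cL_y$, and
\eqref{pinned} vanishes identically in $z$. Thus $\nu\in(\hat T+E)(\Omega)$.

Conversely, suppose that $\nu$ is within $O(2^{-N})$ of $(\hat T+E)(y_1,y_2)$
for some $(y_1,y_2)\in Q_0$. Then $\cL_y\ge-O(2^{-N})$ on $\cS$. Take
$z=(\frac12,\frac12)$ and $X_{ai}=z_a\gamma(y_i)$, and solve the two affine
equations $\ph_1(x,y_1)=\ph_2(x,y_2)=0$ for $u$. Since $K'$ is large,
$\|u\|\le\frac12$. Then $\ph_3(x,y_3)=\cL_y(x)=O(2^{-N})$. By
Lemma~\ref{alt}(ii), $\Gamma(x)=O(n^22^{-N})\le\eps$. If in addition
$\nu\notin(\hat T+E)(\Omega)$, then $x$ is at distance at least $\frac12$ from
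$\cS_{WE}$. Call $\nu$ good if both conditions hold.

\smallskip
\emph{Step 4. Most offsets are good.}
The image of a frame of generation $j$ under $\hat T+E$ lies within
$O(\eta2^{-j}+\Lambda4^{-N})$ of a segment of length $O(2^{-j})$. The same
holds for a leaf, with $j=N$, and for $\Omega\setminus Q_0$, with $j=0$. There
are $4^j$ squares in generation $j$. So $(\hat T+E)(\Omega)$ has area
$O(N\eta+\Lambda2^{-N})\le0.1$.

On the leaves, $\hat T+E$ differs from $\mathrm{id}+E$ by $O(2^{-N})$. The
image of the leaves under $\mathrm{id}+E$ lies in $[-0.1,1.1]^2$ and has area
at least $0.9$, since $E$ is $\eta$-Lipschitz. Hence, for every perturbation,
the good offsets have area at least $0.8$ out of a total of $1.44$. By
Fubini's theorem, some $\nu$ is good with probability at least $\frac12$.
\end{proof}

\section{Conclusion}

For regular strictly quasiconvex objectives, including the usual ratios,
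accuracy in the outcome space typically gives accuracy in the decision space.
After a small random perturbation, an enclosure of the weakly efficient set
with tolerance $\eps$ lies within $\eps^{1/(p+1)}$ of the efficient set, up to
a logarithmic factor. The exponent is optimal, and the regularity assumption
cannot be omitted.

These results concern the perturbed problem, and they count convex programs
rather than bit operations. We have not determined the exact logarithmic
factor or optimized the polynomial in Theorem~\ref{algo}. It also remains to
decide which exponent holds when the derivative in (A3) is only H\"older
continuous.

\end{document}
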